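# Newton path following for accretive equations in analytic, positively curved norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kantorovich Theorem holds in every norm, but the polynomial bounds derived from it for path following rest on monotonicity, and hence on an inner product. We show that the inner product can be replaced by any norm that is analytic and positively curved, both properties being measured by a parameter $\kappa$. Let $F$ be accretive in such a norm on all of $\mathbb R^n$, with Lipschitz constant $L$ and a zero of length at most $R$. We give a randomized algorithm that finds a point with residual at most $\epsilon$, using a number of evaluations of $F$ and real-number operations polynomial in $n$, $\kappa$ and $\log(2+LR/\epsilon)$. The algorithm is not told the norm. Similar bounds follow for fixed points of nonexpansive maps and, when the norm is also absolute, for nonlinear complementarity problems. The class of norms is infinite dimensional and has no coordinate structure. It does not contain the $\ell_p$ norms with $p\ne2$.

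**Key words.** Accretive operator – Nonexpansive map – Path following – Kantorovich Theorem – Polynomial complexity

## 1. Introduction

Potra [16] used the affine invariant Kantorovich Theorem [8] to construct a polynomial path following algorithm for monotone linear complementarity problems. The decisive step is the choice of a local norm in which the Kantorovich constants can be bounded. That choice depends on monotonicity, as does the treatment of variational inequalities by Nesterov and Nemirovskii [15]. Yet the Kantorovich Theorem belongs to Banach spaces, where the counterpart of a monotone operator is an accretive one [13]. It is natural to ask whether path following remains polynomial for accretive operators.

This question includes the computation of fixed points, because $I-\Psi$ is accretive whenever $\Psi$ is nonexpansive. For the Euclidean norm, cutting plane methods are polynomial in $n$ and $\log(1/\epsilon)$ [12, 19]. In other norms an evaluation of $\Psi$ confines the fixed point to a nonconvex set, and the earlier high accuracy algorithms were exponential in $n$ [9]. Polynomial bounds on the number of evaluations, though not on the running time, were obtained for $\ell_\infty$ by Chen, Li and Yannakakis [5] and for all $\ell_p$ by Haslebacher, Lill, Schnider and Weber [11]. The latter authors asked what can be done for general norms.

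Polynomial time has since been achieved for even $p$ by Daskalakis, Farina and Zhang [6], for $p=1$ in [21], and for every fixed $p<\infty$ in [22]. Soleymani and Farina [20] give a quasipolynomial algorithm for $\ell_\infty$. All these algorithms concern a norm built from the individual coordinates.

We consider norms whose unit sphere is analytic and positively curved. Our main result, Theorem 1, states that a Lipschitz accretive equation in such a norm, with a zero in a given ball, can be solved in randomized polynomial time. Only a bound $\kappa$ on the regularity of the norm has to be supplied. To our knowledge this is the first polynomial time result for an unknown norm ranging over an infinite dimensional class. For a positively curved norm defined by a form of degree $d$ [2], the cost is polynomial in $d$, although the form may have exponentially many coefficients.

The result has several restrictions. The operator must be defined on the whole space, the bound is for the real-number model, and the degree of the polynomial is large. The $\ell_p$ and Schatten norms with $p\neq2$ have degenerate curvature and are not covered, so the theorem complements [6, 21, 22].

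The algorithm maintains an ellipsoid containing a zero, together with an accretive matrix adapted to it. This matrix plays the part of a barrier Hessian. After it is added to a smoothed version of $F$, Newton's method can follow a homotopy in polynomially many steps. The path ends either at an approximate zero or at a point around which large values of $F$ cancel. In the second case a nearby Jacobian supplies a smaller ellipsoid and the next local norm.

Several ingredients are classical. The local norms are discrete interpolation norms in the sense of Komatsu [14], and ellipsoids are updated by averaging quadratic inequalities as in [4]. Lemma 5 is a quantitative relative of the local boundedness of monotone operators [17]. We also use smoothing over balls [10], the extension argument of Debrunner and Flor [7], and the relaxation method [1]. Bruck's observation [3] that nonexpansive maps of uniformly convex spaces are nearly affine between approximate fixed points explains why ellipsoids should be adequate, although we do not use it formally.

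Section 2 defines the class of norms. Section 3 constructs the local norms and describes the outer iteration. Section 4 contains two analytic lemmas. In Section 5 we analyze the Newton path and prove the main theorem.

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|\cdot\|$ for the unknown norm and its operator norm. For a positive definite matrix $U$ we put $|h|_U=\langle Uh,h\rangle^{1/2}$. Evaluations of $F$, real arithmetic, elementary functions and uniform random numbers are exact and have unit cost. A symmetric eigenvalue decomposition is counted as $O(n^3)$ operations.

## 2. Regular norms and accretive operators

Let $N(x)=\frac12\|x\|^2$ and $\kappa\ge1$. We call the norm *$\kappa$-regular* if the following hold at every $x$ with $|x|=1$.

**(A)** $N$ extends to a holomorphic function of modulus at most $\kappa$ on the ball of radius $1/\kappa$ about $x$ in $\mathbb C^n$.

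**(C)** $I\preceq\nabla^2N(x)\preceq\kappa I$.

By compactness, every norm for which $N$ is analytic with positive definite Hessian away from the origin is, after scaling, $\kappa$-regular for some $\kappa$.

The duality map $J=\nabla N$ is an odd, homogeneous bijection. Standard properties of smooth, strongly convex functions give

$$
\begin{gathered}
|x|^2\le\|x\|^2=\langle Jx,x\rangle\le\kappa|x|^2,\qquad \langle Jx,y\rangle\le\|x\|\,\|y\|,\\
|x|\le|Jx|,\qquad |Jx-Jy|^2\le\kappa\langle Jx-Jy,x-y\rangle .
\end{gathered}\tag{1}
$$

The conjugate $N^*$ is half the squared dual norm. It is $1/\kappa$-strongly convex, and its gradient is $J^{-1}$.

A map $F:\mathbb R^n\to\mathbb R^n$ is *accretive* if

$$\langle J(x-y),F(x)-F(y)\rangle\ge0\qquad\text{for all }x,y.$$

Translates, nonnegative combinations and Jacobians of accretive maps are accretive.

**Proposition 1.** *Let $\phi$ be a form of degree $d$ such that $p=\phi^{1/d}$ is a norm with $|x|/K\le p(x)\le K|x|$. Then $(|x|^2+p(x)^2)^{1/2}$ is $\kappa$-regular with $\kappa$ polynomial in $K$ and $d$. The same holds for $p$ itself if $\nabla^2(\frac12p^2)\succeq I$ away from the origin.*

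*Proof.* If a polynomial of degree at most $d$ is bounded by one on the unit ball of a real normed space, then its derivatives in unit directions are bounded there by $d^2$ [18]. Iterating this and summing the Taylor series, we obtain

$$|\phi(x+u+iv)/\phi(x)-1|\le\exp\big(d^2(p(u)+p(v))/p(x)\big)-1 .$$

The right side is less than $1/2$ when $|x|=1$ and $|u+iv|\le1/(6d^2K^2)$. This gives (A), and Cauchy's estimates give the upper bound in (C). □

The next observation shows that a change of inner product does not reduce accretive maps to monotone ones.

**Proposition 2.** *If a regular norm is not induced by an inner product, then some Lipschitz accretive map with a zero is not monotone in any inner product.*

*Proof.* For $\|u\|=1$, the condition $Hu=\langle Hu,u\rangle Ju$ is linear in the symmetric matrix $H$. Finitely many vectors $u_i$ therefore impose the same conditions as all $u$. No positive definite $H$ satisfies them, for then $\langle Hx,x\rangle/\|x\|^2$ would have zero gradient.

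Choose points with $\|x_i-x_j\|\ge2$ for $i\ne j$, and put $\Psi(x)=\sum_i(1-\|x-x_i\|)_+u_i$. This map is nonexpansive and bounded, so $I-\Psi$ is accretive and has a zero. Its Jacobian at $x_i-u_i/2$ is $A_i=I-u_i(Ju_i)^T$, and $A_iu_i=0$. If $\langle Hh,A_ih\rangle\ge0$ for all $h$, differentiation at $u_i$ gives $A_i^THu_i=0$. This is the condition above. □

Until Theorem 1 we assume that $F$ is accretive in a $\kappa$-regular norm, that $|F(x)-F(y)|\le|x-y|$, and that $F(x^*)=0$ for a fixed $x^*$ with $|x^*|\le1$. Let

$$\nu=\lceil\max\{n,\kappa,\log_2(1/\epsilon),\nu_0\}\rceil,\qquad\beta=\nu^3.$$

A *solution* will mean a point with $|F(x)|\le2^{-\nu}$.

We write $X\lesssim Y$ for $X\le\nu^{O(1)}Y$, and we call a positive quantity *moderate* if it and its reciprocal are $\lesssim1$. Three parameters $P,a,\delta$ in Section 5 are powers of $\nu$ chosen after the other parameters, in that order. The exponents hidden in $\lesssim$ never depend on those three choices. Finally, the absolute constant $\nu_0$ is taken so large that each fixed power of $\nu$ occurring below is at most $2^{\nu/4}$.

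## 3. Local norms and the algorithm

A *gauge* is a triple $(B,U,V)$ of $n\times n$ matrices, with $U$ and $V$ symmetric positive definite, such that for all $w,h$

$$|\langle w,Bh\rangle|\le|w|_V|h|_U,\qquad |h|_U^2+|Jh|_V^2\le\beta\langle Jh,Bh\rangle.\tag{2}$$

The triple $(I,I,I)$ is a gauge. Sums and positive multiples of gauges are gauges.

We measure steps by $|\cdot|_U$, functionals by $|\cdot|_V$, and residuals by $|v|_*=|v|_{V^{-1}}$. For linear and bilinear maps from steps to residuals, $|\cdot|_*$ denotes the induced norm. The longest semiaxis of the unit ball of $|\cdot|_U$ is $r=|U^{-1}|^{1/2}$.

**Lemma 1.** *Every gauge has the following properties.*

1. *$|Jh|_V\le\beta|h|_U$ and $|h|_U\le\beta|Jh|_V$.*
2. *$|h|\le r|h|_U$, $\;|w|\le\kappa\beta r|w|_V$, $\;|v|_*\le\kappa\beta r|v|$, and $|V|\le\beta^2|U|$.*
3. *If $A-B$ is accretive, then $|h|_U\le\beta|Ah|_*$.*
4. *If $|C|_*\le1/\beta$, then $B+C$ is accretive.*

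*Proof.* Part 1 follows by combining the inequalities in (2). Part 2 follows from part 1 and $|h|\le|Jh|\le\kappa|h|$ on writing $w=Jh$, and its third inequality is dual to its second. Parts 3 and 4 follow from $|h|_U|Jh|_V\le\beta\langle Jh,Bh\rangle$. □

Part 3 supplies the bound on the inverse Jacobian that a Kantorovich analysis needs. The next lemma produces gauges without any knowledge of $J$.

**Lemma 2.** *Let $\ell=4\nu$, and let $A$ be an accretive matrix with $|A|\le2^\ell$. Put $Y_j=A(2^jI+A)^{-1}$ and*

$$
B_A=\frac{I+\sum_{j=0}^\ell2^jY_j}{2\ell+3},\qquad U_A=I+\sum_{j=0}^\ell2^jY_j^TY_j,\qquad V_A=I+\sum_{j=0}^\ell2^jY_jY_j^T .
$$

*Then $(B_A,U_A,V_A)$ is a gauge, and*

$$|\langle w,Ah\rangle|\le4|w|_{V_A}|h|_{U_A},\qquad|U_A|\lesssim1+|A|.\tag{3}$$

*If $A-B$ is accretive for a gauge $(B,U,V)$, then also*

$$|w|_{V_A}\lesssim|w|+|A^Tw|_{U^{-1}}.\tag{4}$$

*Proof.* By accretivity, the resolvent $I-Y_j=2^j(2^jI+A)^{-1}$ exists and does not increase $N$. Its transpose therefore does not increase $N^*$. Strong convexity of $N$ at $h$ and of $N^*$ at $Jh$ gives

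$$\langle Jh,Y_jh\rangle\ge\tfrac12|Y_jh|^2,\qquad\langle Jh,Y_jh\rangle\ge\tfrac1{2\kappa}|Y_j^TJh|^2 .$$

Since $(2+2\kappa)(2\ell+3)\le\beta$, the second inequality in (2) follows.

The resolvent identity gives $2^jY_j=Y_0+\sum_{i<j}2^iY_{i+1}Y_i$. By the Cauchy–Schwarz inequality,

$$|\langle w,2^jY_jh\rangle|\le|w||Y_0h|+\sum_{i<j}2^i|Y_{i+1}^Tw||Y_ih|\le2|w|_{V_A}|h|_{U_A}.$$

This proves the first inequality in (2). Together with $A=2^\ell Y_\ell+Y_\ell(2^\ell I+A)Y_\ell$, it also proves the first inequality in (3). The second follows from $\|Y_j\|\le\min\{2,2^{-j}\|A\|\}$.

For (4), write $Y_j^Tw=Jy$. Then $(2^jI+A)^TJy=A^Tw$, and pairing with $y$ yields

$$2^j|Jy|^2/\kappa+|y|_U^2/\beta\le|A^Tw|_{U^{-1}}|y|_U .$$

Hence $2^j|Y_j^Tw|^2\le\kappa\beta|A^Tw|_{U^{-1}}^2$. Sum over $j$. □

The algorithm keeps a gauge and a center $c$. For another positive definite matrix $U'$, let $\Lambda(U')=\max_{h\ne0}|h|_{U'}^2/|h|_U^2$. A *cut* consists of a gauge $(B',U',V')$ and a point $m$ such that

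$$|x^*-m|_{U'}\le1,\qquad\Lambda(U')\ge6n,\qquad|U'|\le2^{3\nu}.$$

**ALGORITHM 1**

> Set $(B,U,V)\leftarrow(I,I,I)$, $c\leftarrow0$, $\vartheta\leftarrow1/(2n)$.
>
> **repeat** (outer iteration)
>
> 1. If $r\le2^{-\nu}$, return $c$.
> 2. If $r^2\ge6n$, take the cut $(I,I,I)$ with $m=0$. Otherwise call the procedure of Lemma 8. If it finds a solution, return that solution; if not, take the cut it finds.
> 3. Let the new $c$ minimize $(1-\vartheta)|x-c|_U^2+\vartheta|x-m|_{U'}^2$.
> 4. Set $(B,U,V)\leftarrow(1-\vartheta)(B,U,V)+\vartheta(B',U',V')$.

**Lemma 3.** *If each call in step 2 returns a solution or a cut, then Algorithm 1 returns a solution after at most $3n\nu$ updates. At each call,*

$$|x^*-c|_U\le1,\qquad2^{-\nu}<r<\sqrt{6n},\qquad|U|\le2^{3\nu}.\tag{5}$$

*Proof.* The nonnegative quadratic function in step 3 is at most one at $x^*$. Thus the first inequality in (5) is preserved, and clearly so is the last. In step 1 we then have $|F(c)|\le|c-x^*|\le r$.

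Each update multiplies $\det U$ by at least $(1-\vartheta)^n(1+6n\vartheta)\ge2$. The determinant starts at one and never exceeds $2^{3n\nu}$. □

## 4. Technical results

From now on the gauge and its center are fixed and satisfy (5). Lemma 1 bounds $J$ and $J^{-1}$ in the local norms, even when these norms are exponentially ill conditioned. Analyticity lets us bound their derivatives as well.

**Lemma 4.** *For $h\ne0$ put $\chi(h)=r|h|_U/|h|$. Then, for all $l$,*

$$
|J'(h)l|_V\lesssim\chi(h)|l|_U,\qquad|J''(h)[l,l]|_V\lesssim\chi(h)^2\frac{|l|_U^2}{|h|_U},\qquad|l|_U\lesssim\chi(h)|J'(h)l|_V .
$$

*Proof.* Suppose that a scalar function $\psi$ is holomorphic and bounded by $2^{2\nu}$ for $|t|<t_0$, and that $|\psi(t)|\lesssim1$ for real $t$ in this disc. On $[-t_0/2,t_0/2]$ its Taylor polynomial of degree $2\nu$ differs from it by at most one. Markov's inequality for polynomials gives

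$$|\psi'(0)|\lesssim t_0^{-1},\qquad|\psi''(0)|\lesssim t_0^{-2}.\tag{6}$$

By homogeneity we may assume $|h|_U=1$. Take $\psi(t)=\langle J(h+tl),v\rangle$ with $|l|_U=|v|_*=1$. Since $|l|\le r$, condition (A) allows $t_0=1/(2\kappa\chi(h))\le1$. The complex bound holds by Cauchy's estimates and $|v|\le\beta2^{3\nu/2}$. For real $t$, Lemma 1 gives $|\psi(t)|\le2\beta$. The first two assertions now follow from (6).

By (A), (C) and Cauchy's estimates, the simplified Newton map

$$x\mapsto x-J'(h)^{-1}(Jx-Jh-u)$$

contracts a small complex ball about $h$ whenever $|u|/|h|$ is below a suitable moderate number. Hence $J^{-1}$ extends holomorphically, with modulus at most $2|h|$, to a ball of radius $\gtrsim|h|$ about $Jh$.

Apply (6) to $\psi(t)=\langle J^{-1}(Jh+tu),b\rangle$ with $|u|_V=|b|_{U^{-1}}=1$. By Lemma 1 we have $|u|\lesssim r$, so we can take $1\ge t_0\gtrsim1/\chi(h)$, and the real values are at most $\beta(\beta+1)$. This bounds $J'(h)^{-1}$ as claimed. □

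We shall estimate averages of $F$ by sampling. In the local norms the Lipschitz constant of $F$ can be exponential, so an ordinary average might be dominated by points that no sample finds. To prevent this, we average along finitely many segments with exponentially decreasing weights.

Choose $z_0$ with $|z_0|_U=1$ and $|z_0|=r$. On the two balls $|h\mp z_0|_U\le1/2$ we have $\chi(h)\le3$. There is therefore a moderate $M\ge1$ such that on these balls

$$|Jh|_V\le M,\qquad M^{-1}|l|_U\le|J'(h)l|_V\le M|l|_U,\qquad|J''(h)[l,l]|_V\le M|l|_U^2.\tag{7}$$

Let $b_1,\dots,b_n$ be a $U$-orthonormal basis, and put

$$\eta=1/(4nM^2),\qquad Z=\{\pm z_0\pm\eta b_i:1\le i\le n\},\qquad T=4\nu .$$

**Lemma 5.** *There are moderate numbers $\sigma<1$ and $C$ with the following property. Let $\Phi$ be continuous and accretive, and put*

$$S=\sup\{e^{-t}|\Phi(tz+l)|_*:\ z\in Z,\ 0\le t\le T,\ |l|_U\le2\sigma\}.$$

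*Assume that $|\Phi|_*\le e^{T-2}$ at all these points. Then, for every random vector $\xi$ with $|\xi|_U\le\sigma$,*

$$S\le C(1+\bar E),\qquad\text{where}\quad\bar E=\max_{z\in Z,\ j\in\{0,\dots,T\}}e^{-j}|\mathbb E\,\Phi(jz+\xi)|_* .$$

*Proof.* Put $\gamma=\eta/(2M\sqrt n)$, $\eta_1=\gamma/(4M)$ and $\eta_2=\eta_1/(2T)$, and let $\sigma\le\eta_2/(12M^2)$. All arguments of $J$ below lie in the balls where (7) holds.

For any $v$, some $i$ satisfies $|\langle J'(z_0)b_i,v\rangle|\ge|v|_*/(M\sqrt n)$. Taylor's formula then gives $|\langle J(z_0+\eta b_i)-J(z_0-\eta b_i),v\rangle|\ge2\gamma|v|_*$. Since $J$ is odd,

$$\max_{z\in Z}\langle Jz,v\rangle\ge\gamma|v|_*.\tag{8}$$

We first bound $\Phi$ near the origin. Let $|y|_U\le\eta_1$ and $h=z+\xi-y$. Accretivity gives $\langle Jh,\Phi(y)\rangle\le\langle Jh,\Phi(z+\xi)\rangle$. Replace $Jh$ by $Jz$ on the left and by $J(z-y)$ on the right, and take expectations. By (7),

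$$\langle Jz,\Phi(y)\rangle-2M\eta_1|\Phi(y)|_*\le eM(\bar E+\sigma S).$$

With (8) this yields

$$|\Phi(y)|_*\le(2eM/\gamma)(\bar E+\sigma S)\qquad\text{for }|y|_U\le\eta_1.\tag{9}$$

Now let $y=tz+l$ with $0\le t\le T-2$ and $|l|_U\le2\sigma$. Put $j=\lceil t\rceil+1$. The vector $(jz+\xi-y)/(j-t)$ is within $3\sigma$ of $z$. Comparing $y$ with $jz+\xi$ and taking expectations, we obtain

$$\langle Jz,\Phi(y)\rangle\le3M\sigma|\Phi(y)|_*+3Me^{t+2}(\bar E+\sigma S).\tag{10}$$

By (7) there is a $b$ with $|b|_U\le\eta_2$ and $\langle J'(z)b,\Phi(y)\rangle=-\eta_2|\Phi(y)|_*/M$. It follows that

$$\langle Jz-J(z+b),\Phi(y)\rangle\ge\frac{\eta_2}{2M}|\Phi(y)|_*.\tag{11}$$

The point $y'=y-t(z+b)=l-tb$ has $|y'|_U\le\eta_1$, and accretivity gives $\langle J(z+b),\Phi(y)\rangle\ge-M|\Phi(y')|_*$. Combining this with (9)–(11) and $3M\sigma\le\eta_2/(4M)$, we find

$$e^{-t}|\Phi(y)|_*\le C_0(\bar E+\sigma S),$$

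where $C_0\ge1$ is moderate and independent of $\sigma$. For $t>T-2$ the left side is at most one by hypothesis. Decrease $\sigma$ so that $C_0\sigma\le1/2$, and take $C=2C_0$. □

## 5. Polynomial complexity

We use the moderate numbers

$$
k=81n^2,\quad\mu=\frac1{12nk^2},\quad\tau=\frac1{4k\kappa\sqrt n},\quad\rho=\frac{\tau\mu^2}{120\kappa^2},\quad\Delta=\frac1{\lceil32CT(2n/\sigma)^2\rceil}.
$$

A *node* is a pair $(z,t)$ with $z\in Z$ and $t\in\{0,\Delta,2\Delta,\dots,T\}$. The number $Q$ of nodes is moderate. The parameter $P$ will be large, and $a$ and $\delta$ will be small.

Let $\xi=\frac\sigma2(\zeta+\zeta')$, where $\zeta,\zeta'$ are independent and uniform in the unit ball of $|\cdot|_U$. Define

$$
G(m)=\sum_{(z,t)}e^{-t}\,\mathbb E\,F(m+a(tz+\xi)),\qquad E(m)=\max_{z\in Z,\ j\in\{0,\dots,T\}}e^{-j}|F(m+ajz)|_* .
$$

The map $G$ is accretive, and $E$ can be evaluated exactly. Given a point $y$ with $\|y-x^*\|\le2\sqrt\kappa\,r$, we follow the zeros of

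$$H_\lambda(m)=\lambda G(m)+B(m-c)+s(m-y),\qquad s=\frac{3\beta}{\rho r^2}.$$

**ALGORITHM 2**

> Set $\lambda\leftarrow2^{-\nu}$, and let $m$ solve $B(m-c)+s(m-y)=0$.
>
> **while** $\lambda E(m)\le P$ and $\lambda<2^{3\nu}$ (inner iteration)
>
> 1. Set $\lambda\leftarrow\min\{(1+\delta^2)\lambda,\,2^{3\nu}\}$.
> 2. Compute estimates $\hat H,\hat H'$ of $H_\lambda(m),H'_\lambda(m)$ with errors at most $\delta^2$ in $|\cdot|_*$.
> 3. Set $m\leftarrow m-(\hat H')^{-1}\hat H$.

At a pair $(m,\lambda)$ we write $\Phi(u)=\lambda F(m+au)$ and $\bar\Phi(u)=\mathbb E\,\Phi(u+\xi)$, and we let $S$ be as in Lemma 5.

By the divergence theorem, differentiating $\bar\Phi$ in a direction $l$ replaces one of $\zeta,\zeta'$ by its radial projection $\theta$ onto the unit sphere of $|\cdot|_U$, and inserts the factor $(2n/\sigma)\langle U\theta,l\rangle$. Consequently, for $z\in Z$, $0\le t\le T$ and $|l|_U\le\sigma$,

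$$e^{-t}|\bar\Phi^{(i)}(tz+l)|_*\le(2n/\sigma)^iS,\qquad i=0,1,2.\tag{12}$$

The same bounds hold for the individual samples in these expectations. Hence, if $S\lesssim P$, Hoeffding's inequality shows that every estimate we need can be computed from polynomially many samples with failure probability at most $2^{-2\nu}$. In Lemmas 6–8 we assume that no estimate fails.

**Lemma 6.** *For given $P\ge1$ and $a\le1$, let $\delta$ be a sufficiently small power of $\nu$. Then Algorithm 2 stops after polynomially many steps. Whenever its loop condition is tested,*

$$|H_\lambda(m)|_*\le\delta,\qquad S\lesssim P,\qquad|m-x^*|_U\lesssim P.\tag{13}$$

*If it stops with $\lambda E(m)\le P$, then $m$ is a solution.*

*Proof.* With $h=m-x^*$ we have

$$H_\lambda(m)=\lambda G(m)+(B+sI)h+B(x^*-c)+s(x^*-y).\tag{14}$$

By Lemma 1, $|sv|_*\lesssim|v|/r$. The last two terms therefore have norm $\lesssim1$, and part 3 of that lemma gives

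$$|h|_U\lesssim1+|H_\lambda(m)|_*+\lambda|G(m)|_*.\tag{15}$$

At the starting point $|h|_U\lesssim1$, so $S$ and $|H_\lambda(m)|_*$ are $\lesssim2^{-\nu}$. Thus (13) holds initially.

Suppose that (13) holds and a step is taken. The hypothesis of Lemma 5 is satisfied whenever $|h|\le2^\nu$ and $\lambda\le2^{3\nu}$, because then $|\Phi|_*\lesssim2^{4\nu}$. That lemma with $\xi=0$ gives $S\le C(1+P)$. After $\lambda$ is increased, the residual is at most $\delta+\delta^2QS\le2\delta$.

By (12), $|H_\lambda''|_*\le\omega$ on the ball of radius $a\sigma$ about $m$, where $\omega\lesssim P/a^2$. Since $H'_\lambda-B$ is accretive, the inverse Jacobian has norm at most $\beta$. The Kantorovich number is thus at most $2\beta^2\omega\delta$, which is small for small $\delta$. Allowing for the errors, the computed step has length at most $6\beta\delta\le a\sigma$, and the new residual is at most

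$$\delta^2+6\beta\delta^3+\tfrac12\omega(6\beta\delta)^2\le\delta .$$

The new value of $\lambda E(m)$ is at most twice the old $S$. Lemma 5 bounds the new $S$ by $C(1+2C(1+P))$, and (15) completes the induction.

There are $O(\nu/\delta^2)$ steps. If the algorithm stops with $\lambda E(m)\le P$, then $\lambda=2^{3\nu}$ and $|F(m)|\le|V|^{1/2}P/\lambda\le\beta P2^{-3\nu/2}\le2^{-\nu}$. □

When the path stops early, we extract a gauge from a nearby Jacobian. We call the whole operation a *probe at $y$*.

**Lemma 7.** *The parameters $P,a,\delta$ can be chosen so that, if $\|y-x^*\|\le2\sqrt\kappa\,r$, a probe at $y$ has polynomial cost and returns either a solution, or a point $m$ and a gauge $(B',U',V')$ with $|U'|\le2^{3\nu}$ such that:*

1. *$\langle J(m-x^*),m-y\rangle\le3\kappa\rho r^2$;*
2. *if $|m-x^*|\ge\rho r$, then $|x^*-m|_{U'}\le1$ and $\Lambda(U')\ge12n^2$.*

*Proof.* We may assume that Algorithm 2 stops with $S\ge\lambda E(m)>P$. Estimate each of the accretive matrices $A_{z,t}=e^{-t}\bar\Phi'(tz)$, one for each node, with error at most one. Let $\hat A$ be an estimate of largest norm $|\cdot|_*$, and put

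$$A=2B+P^{-1/2}\hat A .$$

For $P\ge\beta^2$, Lemma 1 shows that $A-B$ is accretive. We have $|A_{z,t}|\le\lambda a$, and a matrix of local norm at most one has Euclidean norm at most $\beta|U|$. Hence $|A|\lesssim2^{3\nu}$, and Lemma 2 applies. The probe returns $m$ and

$$(B',U',V')=D^{-2}(B_A,U_A,V_A),$$

where $D$ is moderate and large enough that $|U'|\le2^{3\nu}$. One further lower bound on $D$ is imposed below.

Put $h=m-x^*$ and $w=Jh$. If $|h|<\rho r$, then

$$\langle w,m-y\rangle\le\|h\|(\|h\|+\|x^*-y\|)\le3\kappa\rho r^2,$$

and nothing else is claimed. Assume therefore that $|h|\ge\rho r$.

*The values of $F$ cancel.* Let $x=m+a(tz+l)$ with $|l|_U\le2\sigma$. For small $a$, (13) shows that $\chi\lesssim P$ on the segment from $h$ to $x-x^*$. Lemma 4 gives $|J(x-x^*)-w|_V\lesssim aP$. Moreover $\langle J(x-x^*),F(x)\rangle\ge0$ and $S\lesssim P$. Taking $a$ sufficiently small in terms of $P$, we conclude that

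$$e^{-t}\langle w,\bar\Phi(tz+l)\rangle\ge-1/Q\qquad\text{for all nodes and }|l|_U\le\sigma.\tag{16}$$

Pair (14) with $w$, and use (2), (5) and $2|w|_V\le|w|_V^2/(2\beta)+2\beta$. This gives

$$\lambda\langle w,G(m)\rangle+\frac{|w|_V^2}{2\beta}+s\langle w,m-y\rangle\le2\beta.\tag{17}$$

The first term is at least $-1$ by (16), which proves assertion 1. The third term is at least $-s\|y-x^*\|^2/4\ge-3\beta\kappa/\rho$. Hence (17), Lemma 1 and (14) yield, in turn,

$$\lambda\langle w,G(m)\rangle\lesssim1,\qquad|w|_V\lesssim1,\qquad|h|_U\lesssim1,\qquad\lambda|G(m)|_*\lesssim1.\tag{18}$$

*The new ellipsoid contains $x^*$.* For a fixed node let $\psi(l)$ be the left side of (16). By (16) and (18), $\psi(0)\lesssim1$. By (12), the second derivative of $\psi$ has norm $\lesssim P$. Apply Taylor's formula and (16) with a step of length $P^{-1/2}\le\sigma$ in the direction of steepest descent. We obtain

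$$|A_{z,t}^Tw|_{U^{-1}}=|\nabla\psi(0)|_{U^{-1}}\lesssim P^{1/2}.$$

Consequently $|A^Tw|_{U^{-1}}\lesssim1$. By (4) and Lemma 1, $|h|_{U_A}\le\beta|w|_{V_A}\lesssim1$. We choose $D$ at least as large as this bound, which does not depend on $P$. Then $|h|_{U'}\le1$.

*The new ellipsoid is thin.* Let $K$ be the largest of the norms $|A_{z,t}|_*$. For all real $t\in[0,T]$, (12) gives

$$e^{-t}|\bar\Phi'(tz)|_*\le K':=K+2\Delta(2n/\sigma)^2S .$$

By integration, $e^{-t}|\bar\Phi(tz)-\bar\Phi(0)|_*\le2K'$. The weights $e^{-t}$ of the nodes sum to at least $Q/(3T)$, so

$$|\bar\Phi(0)|_*\le3T(\lambda|G(m)|_*+2K').$$

Lemma 5 now yields $S\le C(1+3T\lambda|G(m)|_*+8TK')$. By the choice of $\Delta$, the part of the right side involving $S$ is at most $S/2$. Thus $P<S\lesssim1+K$. For large $P$ it follows that $|A|_*\gtrsim P^{1/2}$.

Lemma 1, applied to both gauges, gives $|u|_{V_A}\le\beta^2\Lambda(U_A)^{1/2}|u|_V$ for every $u$. By (3), $|A|_*\le4\beta^2\Lambda(U_A)$. Therefore $\Lambda(U')\gtrsim P^{1/2}$, and a sufficiently large power $P$ of $\nu$ makes $\Lambda(U')\ge12n^2$. Having fixed $P$, choose $a$ for (16), and then $\delta$ for Lemma 6. □

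A probe may give a wrong ellipsoid if it ends close to $x^*$. We handle this by either locating $x^*$ or collecting many separated probes, at most one of which can be wrong.

**Lemma 8.** *Under (5), a randomized procedure of polynomial cost returns a solution or a cut, except with probability $\lesssim2^{-2\nu}$.*

*Proof.* We stop if any probe returns a solution. We also stop if we identify a point $m$ with $|m-x^*|\le r/\sqrt{6n}$, for then $m$ and $6nr^{-2}(I,I,I)$ form a cut.

*Collecting separated outputs.* In this part of the proof, lengths are measured in units of $r$. Assertion 1 of Lemma 7 implies

$$\|m-x^*\|\le\|y-x^*\|+\sqrt{3\kappa\rho}\le\|y-x^*\|+\sqrt\kappa/(2k).\tag{19}$$

Begin with a probe at $c$. Suppose that we have outputs $m_1,\dots,m_q$, with $q<k$, whose mutual Euclidean distances are at least $2\rho$ and which satisfy $\|m_j-x^*\|\le\sqrt\kappa(1+q/k)$. We show how to stop or to add another.

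The unknown vector $w^*$ with blocks $w_j^*=J(m_j-x^*)$ satisfies $|w_j^*|\le2\kappa$. For every block $j$, coordinate $i$ and sign, consider the box

$$\{w\in[-2\kappa,2\kappa]^{nq}:\ \pm w_{j,i}\ge1/(3n)\}.$$

Keep one candidate point in each box. We shall discard only boxes that do not contain $w^*$. If all $2n$ boxes of some block $j$ are discarded, then $|m_j-x^*|\le|w_j^*|\le1/\sqrt{6n}$ and we stop.

Otherwise select one remaining box for each block. Give their candidates independent uniform weights in $[0,1]$, and normalize to obtain a convex combination $w$. Before normalization, each of the $q$ distinguished coordinates has modulus below $1/(12nk)$ with probability at most $1/(2k)$. Thus $|w_j|\ge\mu$ for all $j$ with probability at least $1/2$. We draw up to $2\nu$ times until this holds.

Next we find either a new output or an affine function $\psi$ with

$$\psi(w^*)\le0,\qquad\psi(w)\ge\tau\mu^2/8,\qquad|\nabla\psi|\lesssim1.\tag{20}$$

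By (1), the concave functions

$$g_{jl}(w)=\langle w_j-w_l,m_j-m_l\rangle-\tau|w_j-w_l|^2$$

are nonnegative at $w^*$. If some $g_{jl}(w)<-\tau\mu^2$, the negative of its linearization at $w$ satisfies (20).

Otherwise put $y_j=m_j-\tau w_j$ and $\alpha_{jl}=\langle w_j,y_j-y_l\rangle$. Then $\alpha_{jl}+\alpha_{lj}=g_{jl}(w)\ge-\tau\mu^2$. By the minimax theorem, some probability vector $\pi$ has $\sum_l\alpha_{jl}\pi_l\ge-\tau\mu^2/2$ for all $j$. Solve this matrix game to accuracy $\tau\mu^2/4$ and put $y=\sum_l\pi_ly_l$. Then

$$\langle w_j,m_j-y\rangle\ge\tau\mu^2/4\quad\text{for all }j,\qquad\|y-x^*\|\le\sqrt\kappa\Big(1+\frac qk+\frac1{2k}\Big).$$

Probe at $y$. By (19), the output satisfies $\|m-x^*\|\le\sqrt\kappa(1+(q+1)/k)$. If its distance from every $m_j$ is at least $2\rho$, add it to the list. If instead $|m-m_j|<2\rho$, then Lemma 7 and (1) give

$$\langle w_j^*,m_j-y\rangle\le3\kappa\rho+2\kappa\rho|m-y|+2\rho|w_j^*|\le15\kappa^2\rho=\tau\mu^2/8 .$$

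In this case $\psi(u)=\langle u_j,m_j-y\rangle-\tau\mu^2/8$ satisfies (20).

One of the selected candidates has $\psi\ge\tau\mu^2/8$. Project it onto $\{\psi\le0\}$, and then onto its box. If that box contains $w^*$, the squared distance to $w^*$ decreases by at least a fixed moderate amount. The initial squared distance is at most $16\kappa^2nk$, so a box can safely be discarded after polynomially many updates. After polynomially many probes we therefore stop or obtain $k$ separated outputs.

*Averaging the outputs.* Return to the original units, and let $(B_j,U_j,V_j)$ be the gauge returned with $m_j$. Test whether $\Lambda(U_j)\ge12n^2$. If so, scale the gauge down until equality holds, and test whether $|c-m_j|_{U_j}\le5n$. By Lemma 7 and (5), failure of either test proves $|m_j-x^*|<\rho r$, and we stop.

If all tests succeed, then $|x^*-m_j|_{U_j}\le9n$ for every $j$. Since the outputs are separated, this norm is at most one for all but one $j$. Therefore

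$$\frac1{2k}\sum_{j=1}^k|x^*-m_j|_{U_j}^2\le\frac{k+81n^2}{2k}=1 .$$

Let $(B',U',V')=\frac1{2k}\sum_j(B_j,U_j,V_j)$, and let $m$ minimize $\sum_j|x-m_j|_{U_j}^2$. Then $|x^*-m|_{U'}\le1$ and $|U'|\le2^{3\nu}$. Finally, $\operatorname{tr}(U^{-1}U')\ge6n^2$ gives $\Lambda(U')\ge6n$. □

**Theorem 1.** *Let $F:\mathbb R^n\to\mathbb R^n$ be accretive in some $\kappa$-regular norm. Assume that $|F(x)-F(y)|\le L|x-y|$ and that $F$ has a zero $x^*$ with $|x^*|\le R$. There is a randomized algorithm which, given only $n,\kappa,L,R,\epsilon$ and evaluations of $F$, returns with probability at least $1-2^{-n}$ a point $x$ with $|F(x)|\le\epsilon$. The number of evaluations and real-number operations is bounded by a polynomial of fixed degree in $n$, $\kappa$ and $\log(2+LR/\epsilon)$.*

*Proof.* Replace $F$ by $x\mapsto F(Rx)/(LR)$ and $\epsilon$ by $\epsilon/(LR)$, and run Algorithm 1. Its parameters depend only on $n$, $\kappa$ and $\nu$, and no step evaluates the norm or $J$. Lemmas 3 and 8 give correctness and polynomial cost unless a random step fails. We stop the run if it exceeds that cost. There are polynomially many random steps, each failing with probability at most $2^{-2\nu}$, so the total failure probability is at most $2^{-\nu}$. □

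**Corollary 1.** *Let $\Psi:\mathbb R^n\to\mathbb R^n$ be nonexpansive in some $\kappa$-regular norm, with a fixed point of Euclidean length at most $R$. A point with $|\Psi(x)-x|\le\epsilon$ can be found in randomized time polynomial in $n$, $\kappa$ and $\log(2+R/\epsilon)$. If $\Psi$ is a contraction with a given factor $q<1$, its fixed point can be approximated within $\epsilon$ in time polynomial in these quantities and $\log(1/(1-q))$.*

*Proof.* By (1), the map $I-\Psi$ is accretive and has Euclidean Lipschitz constant at most $2\sqrt\kappa$. For a contraction, $|x-x^*|\le\sqrt\kappa\,|x-\Psi(x)|/(1-q)$. □

We conclude with complementarity problems. A norm is *absolute* if it is invariant under changes of sign of the coordinates.

**Corollary 2.** *Let $F:\mathbb R^n\to\mathbb R^n$ be accretive in some absolute $\kappa$-regular norm, with Euclidean Lipschitz constant at most one. Assume that the problem*

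$$x\ge0,\qquad F(x)\ge0,\qquad\langle x,F(x)\rangle=0$$

*is solved by a point $x^*$ with $|x^*|\le1$ and $|F(x^*)|\le1$. Then vectors $x,v\ge0$ with $\langle x,v\rangle=0$ and $|F(x)-v|\le\epsilon$ can be found in randomized time polynomial in $n$, $\kappa$ and $\log(2+1/\epsilon)$.*

*Proof.* The map $u\mapsto\max(u,0)$ is nonexpansive in every absolute norm, so $u\mapsto\min(u,0)$ is accretive. For $0<t\le1$ put

$$F_t(u)=F(u)+tu+t^{-2}\min(u,0).$$

This map is accretive and satisfies $\|F_t(u)-F_t(u')\|\ge t\|u-u'\|$. Its range is closed, and it is open by invariance of domain. Hence $F_t$ has a zero.

At $y=x^*-t^2F(x^*)$ we have $|y|\le2$ and $|F_t(y)|\le3t$. Every $u$ with $|F_t(u)|\le t$, including the zero, therefore satisfies $|u|\le6\sqrt\kappa$. Find such a $u$ by Theorem 1, and put $x=\max(u,0)$ and $v=-t^{-2}\min(u,0)$.

These vectors are nonnegative and orthogonal. We have $|F(u)-v|\le7\sqrt\kappa\,t$, and hence $|v|\le15\sqrt\kappa$. Since $|x-u|=t^2|v|$, it follows that $|F(x)-v|\le22\sqrt\kappa\,t$. Take $t=\min\{1,\epsilon/(22\sqrt\kappa)\}$. □
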